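\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Ahat}{\hat{A}}
\newcommand{\Fhat}{\hat{F}}
\newcommand{\Shat}{\hat{S}}
\newcommand{\Uhat}{\hat{U}}
\newcommand{\Vhat}{\hat{V}}
\newcommand{\Xhat}{\hat{X}}
\newcommand{\Prs}{\Pr\nolimits^{*}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\RDPG}{\operatorname{RDPG}}
\newcommand{\ASE}{\operatorname{ASE}}
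\newcommand{\dGM}{d_{\operatorname{GM}}}
\newcommand{\inlaw}{\xrightarrow{\mathcal{L}}}
\newcommand{\inprob}{\xrightarrow{P}}

\begin{document}

\title{A Short Proof of Bootstrap Consistency\\ for Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with latent space structure can be bootstrapped by resampling its estimated latent positions, provided that the estimation error is negligible. Levin and Levina proved that this is so for U-statistics under the random dot product graph, using a chain of results from spectral perturbation theory. Here we give a short, self-contained proof. Two exact identities, read off from the eigenvalue equation of the adjacency matrix, bound the error of the spectral embedding in any prescribed direction. This one bound controls both terms of a Taylor expansion, for the plug-in statistic and both of its bootstrap versions at once. The argument uses no Davis--Kahan theorem, no approximate commutation lemma and no eigenvectors of the expected adjacency matrix, and its only concentration tool is Hoeffding's scalar inequality. It requires no additional assumptions and saves a logarithmic factor. We also recover the consistency of the whole-network bootstrap.
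\end{abstract}

\section{Introduction} \label{sec:intro}

Network data usually come as a single graph, so a network bootstrap must find something within that graph to resample. \citet{BhaBic2015} sample subgraphs, and \citet{GreSha2017} sample vertices or draw from a fitted block model. \citet{LevLev2019} proposed estimating a latent position for each vertex and resampling the estimates. Their main result (their Theorem 2, together with its companion, their Theorem 1) concerns smooth U-statistics under the random dot product graph. It says that the bootstrap based on the estimates behaves, on the $\sqrt{n}$ scale, like the bootstrap based on the true positions. This is delicate because each estimate has an error of order $n^{-1/2}$, as large as the fluctuation being bootstrapped. The errors must be shown to cancel.

The original proof follows \citet{TanEtAl2017} in using a Taylor expansion and applying Hoeffding's inequality to the leading part of the linear term. We keep this outer step. Most of the work lies in the control of the spectral embedding that supports it. For the quadratic term, \citet{LevLev2019} import the row-wise error bound of \citet{LyzEtAl2014}. For the linear term, they import five further estimates (their Lemma 3). These include the matrix concentration bound of \citet{Oliveira2009}, a Davis--Kahan bound, and two results of \citet{LyzEtAl2017}: a second-order bound for the rotation that aligns sample and population eigenvectors, and a bound showing that this rotation approximately commutes with the eigenvalue matrices. They then bound two residual matrices (their Lemmas 4 and 5) and carry the decomposition over to matrices with one row for each summand of the U-statistic (their Lemma 6).

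The shortest alternative known to us is to quote a first-order expansion of the embedding or its eigenvectors \citep{AthEtAl2018,CapTanPri2019,AbbEtAl2020,Xie2021}. This moves the work into the citation. The concise proof of \citet{CapTanPri2019}, for instance, uses the same Davis--Kahan, alignment and commutation steps, along with a matrix series, and \citet{AbbEtAl2020} use a leave-one-out construction. These papers also cover sparse networks, which we do not, but the three steps just named remain in the dense case. Decompositions of this kind are still the standard tool \citep[see, e.g.,][]{Levin2026,HayLev2026}.

We replace all of this with one lemma (Lemma~\ref{lem:direction}), proved from Hoeffding's and Weyl's inequalities in about a page. Theorems 1 and 2 of \citet{LevLev2019} follow under their assumptions, and keep the same numbers below. This includes resampling with replacement, for which the original paper omits the details and where the centering needs a correction (Remark~\ref{rem:center}). For completeness we also prove their other principal result, on bootstrapping whole networks (their Theorem 5, our Theorem~\ref{thm:network}).

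\subsection{Aligning the Estimated Latent Positions}

The proofs just described compare the eigendecomposition of the adjacency matrix $A$ with that of $XX^T$, where the rows of $X$ are the latent positions. An embedding multiplies eigenvectors by square roots of eigenvalues, so the rotation relating the two sets of eigenvectors has to be moved past these square roots. The difficulty disappears if $XX^T$ is never diagonalized. Write $A = XX^T + E$, let $\Xhat$ be the embedding, and set $Z = \Xhat(\Xhat^T\Xhat)^{-1}$ and $B = X^TZ$. The equations $AZ = \Xhat$ and $Z^TAZ = I$ then read
\begin{equation*}
\Xhat = XB + EZ, \qquad B^TB = I - Z^TEZ.
\end{equation*}
The first expresses $\Xhat$ as a linear image of $X$ plus noise, and the second says that the linear map is orthogonal up to noise. Although $Z$ depends on $E$, one substitution of the first identity replaces $Z$ by $X$ in both noise terms, and Hoeffding's inequality applies.

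The idea of taking a non-orthogonal alignment from the eigenvalue equation comes from the analysis of approximate factor models \citep[e.g.,][]{Bai2003}. The closest precedent is \citet{BaiNg2020}. Their Section 4 contains a rectangular version of the first identity and of the substitution, and their Lemma 3 uses the normalization of the estimates to compare several alignments. Treating the entries of an eigenvector as special linear forms is also a known device \citep{KolXia2016}. Our contribution is to use symmetry, through the second identity, to obtain an orthogonal alignment and a finite-sample bound in every direction, and to show that the network bootstrap needs nothing more.

Section~\ref{sec:prelim} sets up the model and states the bound on the embedding. Sections~\ref{sec:ustat} and~\ref{sec:netboot} give the results for U-statistics and for whole networks, and Section~\ref{sec:conclusion} discusses their scope. Complete proofs are in the appendices.

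\section{Background and Preliminaries} \label{sec:prelim}

We work in the setting of \citet{LevLev2019}, and largely in their notation.

\subsection{Notation}

We write $[n] = \{1,\dots,n\}$, $\calC^n_m$ for the strictly increasing $m$-tuples from $[n]$, and $\bbO_d$ for the $d \times d$ orthogonal matrices. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The $i$-th row of a matrix $Y$, viewed as a column vector, is $Y_i$. The distribution $F$, the kernel $h$ and the integers $d$ and $m$ below are fixed. The letter $C$ stands for positive constants that depend only on these and may differ between occurrences. Almost sure statements hold on any probability space that carries the networks for all $n$.

\subsection{The Random Dot Product Graph}

\begin{definition}[Random dot product graph; \citealp{YouSch2007}]
Let $F$ be a distribution on $\bbR^d$ whose support $K = \supp F$ satisfies $x^Ty \in [0,1]$ for all $x,y \in K$. We write $(A,X) \sim \RDPG(F,n)$ if $X \in \bbR^{n \times d}$ has i.i.d.\ rows with law $F$, and $A$ is symmetric with zero diagonal and with entries $A_{ij}$, $i<j$, that given $X$ are independent Bernoulli variables with means $X_i^TX_j$.
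\end{definition}

Taking $x=y$ shows that $K$ is a compact subset of the unit ball, so $\|X\| \le \sqrt{n}$. As in the original paper, $\Delta = \E X_1X_1^T$ is assumed throughout to have full rank.

\begin{definition}[Adjacency spectral embedding; \citealp{SusEtAl2012}]
Let the diagonal matrix $\Shat$ hold the $d$ eigenvalues of $A$ of largest magnitude. The columns of $\Xhat = \ASE(A,d) \in \bbR^{n \times d}$ are corresponding orthogonal eigenvectors, scaled so that
\begin{equation} \label{eq:ase}
A\Xhat = \Xhat\Shat, \qquad \Xhat^T\Xhat = |\Shat|.
\end{equation}
\end{definition}

The absolute value only ensures that $\Xhat$ is always defined, since these eigenvalues are positive outside an event of exponentially small probability. Everything we need to know about $\Xhat$ is in the following lemma, proved in Appendix~\ref{apx:tech}.

\begin{lemma} \label{lem:direction}
Let $(A,X) \sim \RDPG(F,n)$. There is a matrix $Q \in \bbO_d$, depending only on $(A,X)$, with the following property. If $u \in \bbR^n$ is any random vector that is conditionally independent of $A$ given $X$, then with probability at least $1-Cn^{-3}$,
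\begin{equation*}
\| u^T(\Xhat Q - X) \| \le C \|u\| \sqrt{\frac{\log n}{n}}.
\end{equation*}
\end{lemma}

\subsection{Bootstrapping U-statistics}

For a measurable symmetric kernel $h : (\bbR^d)^m \to \bbR$ and a tuple $c \in [n]^m$, abbreviate $h(Y_{c_1},\dots,Y_{c_m})$ to $h(Y_c)$. Define
\begin{equation*}
\theta = \theta(F) = \E h(X_1,\dots,X_m), \qquad
\zeta_1 = \zeta_1(F) = \operatorname{Var} \E[ h(X_1,\dots,X_m) \mid X_1 ].
\end{equation*}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ uniform on $[n]$ and let $(\bbW_c)_{c \in \calC^n_m}$ be random weights, with $\xi$ and $\bbW$ independent of $(A,X)$. Put $X^*_i = X_{\xi_i}$. The U-statistic, its resampled version and its weighted version are
\begin{equation*}
U_n = \frac{1}{\binom{n}{m}} \sum_{c \in \calC^n_m} h(X_c), \qquad
V^*_n = \frac{1}{\binom{n}{m}} \sum_{c \in \calC^n_m} h(X^*_c), \qquad
U^*_n = \frac{1}{\binom{n}{m}} \sum_{c \in \calC^n_m} \bbW_c\, h(X_c).
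\end{equation*}
Replacing $X$ by $\Xhat$, with the same $\xi$ and $\bbW$, gives the plug-in versions $\Uhat_n$, $\Vhat^*_n$ and $\Uhat^*_n$.

For square-integrable $h$, $\sqrt{n}(U_n - \theta) \inlaw \calN(0,m^2\zeta_1)$ \citep{Hoeffding1948}. Following \citet{LevLev2019}, we call $U^*_n$ {\em distributionally consistent} if $\sqrt{n}(U^*_n - \theta)$ has this same limit. We also use the customary conditional notion. Write $\Prs$ for probability given $(A,X)$. A sequence {\em converges conditionally} to a distribution if, almost surely, its laws under $\Prs$ converge weakly to that distribution. By bounded convergence, this implies unconditional convergence in law.

\section{Bootstrapping Latent Position U-statistics} \label{sec:ustat}

In this section $(A,X) \sim \RDPG(F,n)$ and $\Xhat = \ASE(A,d)$. The three assumptions below are those of \citet{LevLev2019}, except that we do not need the Hessian to be continuous.

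\begin{assumption} \label{assum:invariant}
For all $Q \in \bbO_d$ and $x_1,\dots,x_m \in \bbR^d$, $h(Qx_1,\dots,Qx_m) = h(x_1,\dots,x_m)$.
\end{assumption}

\begin{assumption} \label{assum:smooth}
On some open set $\calS \supseteq K^m$, the kernel $h$ is twice differentiable with bounded Hessian.
\end{assumption}

\begin{theorem} \label{thm:plugin}
Under Assumptions~\ref{assum:invariant} and~\ref{assum:smooth}, $|\Uhat_n - U_n| \le Cn^{-1}\log n$ with probability at least $1 - Cn^{-2}$. In particular, $\sqrt{n}(\Uhat_n - U_n) \to 0$ almost surely.
\end{theorem}

For the weighted bootstrap, the weights must not be too large.

\begin{assumption} \label{assum:weights}
$\max_{c \in \calC^n_m} |\bbW_c| = o(\sqrt{n}/\log^2 n)$ in probability.
\end{assumption}

\begin{theorem} \label{thm:boot}
Suppose that Assumptions~\ref{assum:invariant} and~\ref{assum:smooth} hold.
\begin{enumerate}
\item We have $\sqrt{n}(\Vhat^*_n - V^*_n) \inprob 0$, and $\sqrt{n}(\Vhat^*_n - \Uhat_n)$ converges conditionally to $\calN(0,m^2\zeta_1)$.
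\item Suppose that Assumption~\ref{assum:weights} also holds. Then $\sqrt{n}(\Uhat^*_n - U^*_n) \inprob 0$. If $U^*_n$ is distributionally consistent, then
\begin{equation*}
\sqrt{n}(\Uhat^*_n - \theta) \inlaw \calN(0,m^2\zeta_1).
\end{equation*}
Likewise, if $\sqrt{n}(U^*_n - U_n)$ converges conditionally, then $\sqrt{n}(\Uhat^*_n - \Uhat_n)$ converges conditionally to the same limit.
\end{enumerate}
\end{theorem}

Both theorems come from one inequality. Each of $U_n$, $V^*_n$ and $U^*_n$ equals $T_v(X)$, and its plug-in version equals $T_v(\Xhat)$, for a suitable array $v = (v_c)_{c \in [n]^m}$, where
\begin{equation*}
T_v(Y) = \sum_{c \in [n]^m} v_c\, h(Y_c).
\end{equation*}
The array enters our bound only through the total weight that it places on each vertex,
\begin{equation*}
w_i = \sum_{k=1}^m \; \sum_{c :\, c_k = i} |v_c|, \qquad i \in [n].
\end{equation*}

\begin{lemma} \label{lem:sums}
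Under Assumptions~\ref{assum:invariant} and~\ref{assum:smooth}, if $v$ is any random array independent of $(A,X)$, then with probability at least $1-Cn^{-2}$,
\begin{equation*}
\sqrt{n}\, | T_v(\Xhat) - T_v(X) | \le C \|w\| \log n.
\end{equation*}
\end{lemma}

The lemma and the two theorems are proved in Appendix~\ref{apx:ustat}. The original argument gives $\log^2 n$ in place of $\log n$ in Theorem~\ref{thm:plugin}. Our proof also shows that $o(\sqrt{n}/\log n)$ suffices in Assumption~\ref{assum:weights}.

\begin{remark}[Centering] \label{rem:center}
\normalfont
Part 1 is printed in \citet{LevLev2019} with center $\theta$. This has to be read as the parameter of the distribution being resampled, namely $\theta(\Fhat_n)$, where $\Fhat_n$ is the empirical distribution of the rows of $\Xhat$. So read, it is contained in our part 1, because $\theta(\Fhat_n) - \Uhat_n = O(1/n)$ almost surely. With center $\theta(F)$ the printed variance is incorrect unless $\zeta_1 = 0$, and the true limit is
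\begin{equation} \label{eq:double}
\sqrt{n}\,(\Vhat^*_n - \theta(F)) \inlaw \calN(0,2m^2\zeta_1).
\end{equation}
The same holds for $V^*_n$, so the factor $2$ has nothing to do with estimating the latent positions. Both claims are verified at the end of Appendix~\ref{apx:ustat}.
\end{remark}

\section{Generating Network Bootstrap Samples} \label{sec:netboot}

The second method of \citet{LevLev2019} produces a whole network $\Ahat^*$. Given $A$ and $\xi$, its edges are independent with probabilities $\Xhat_{\xi_i}^T\Xhat_{\xi_j}$, truncated to $[0,1]$ where necessary. They measure its accuracy as follows.

\begin{definition}[Graph matching and Wasserstein distances]
For adjacency matrices $H$ and $H'$ on $n$ vertices, let
\begin{equation*}
\dGM(H,H') = \min_{\pi} \binom{n}{2}^{-1} \sum_{i<j} | H_{ij} - H'_{\pi(i)\pi(j)} |,
\end{equation*}
where $\pi$ ranges over permutations of $[n]$. For random $H,H'$ and $p \ge 1$, let $W_p^p(H,H')$ be the infimum of $\E\, \dGM^p(H,H')$ over all couplings.
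\end{definition}

Let $r_n$ equal $n^{-1/2}$ for $d=1$, $n^{-1/2}\log n$ for $d=2$, and $n^{-1/d}$ for $d \ge 3$.

\begin{theorem} \label{thm:network}
Let $(A,X) \sim \RDPG(F,n)$, let $\Ahat^*$ be as above, and let $H$ be an independent copy of $A$. For every $p \ge 1$,
\begin{equation*}
W_p^p(\Ahat^*,H) \le C\left( r_n + \sqrt{\frac{\log n}{n}} \right)
= O\left( (n^{-1/2} + n^{-1/d}) \log n \right).
\end{equation*}
\end{theorem}

The proof, in Appendix~\ref{apx:network}, uses the edge coupling of the original paper. The two results imported there are replaced by Lemma~\ref{lem:direction} and by a classical dyadic matching argument going back to \citet{Dudley1969}. Theorems~\ref{thm:plugin} and~\ref{thm:boot} do not depend on it.

\section{Discussion and Conclusion} \label{sec:conclusion}

We have derived the consistency of the latent position bootstrap from a single bound on the embedding. Applied to coordinate vectors, the bound says that every estimated position is accurate. Applied to the gradient of a statistic, it says that the errors cancel.

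The proof uses the diagonal of $A$ only through the inequality $|A_{ii} - \|X_i\|^2| \le 1$. All of the results therefore persist if that diagonal is filled with values in $[0,1]$ computed from the network, such as the normalized degrees used in the experiments of \citet{LevLev2019}.

We have kept $F$ fixed, and make no claim about the sparse extensions in Theorems 3 and 4 of that paper. Our single substitution suffices because $\|E\|^2$ is at most of the order of the signal eigenvalues, and because errors of order $n^{-1/2}$ are small relative to the latent positions. It would be interesting to know whether a comparably short argument works when the latent positions shrink with $n$.

\newpage
\appendix
\section*{Appendix}

Throughout, $E = A - XX^T$ and $\epsilon_n = \sqrt{(\log n)/n}$. We may assume that $n$ exceeds any given constant, since smaller $n$ are covered by enlarging $C$.

\section{Technical Results} \label{apx:tech}

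We use three standard facts.
\begin{itemize}
\item If $S$ is a sum of independent centered variables with ranges of lengths $\ell_k$, then $\Pr[|S|>s] \le 2\exp(-2s^2/\sum_k \ell_k^2)$ \citep{Hoeffding1963}.
\item Adding a symmetric matrix $M$ to a symmetric matrix moves each ordered eigenvalue by at most $\|M\|$ (Weyl's inequality).
\item There is a set $N$ of at most $9^n$ unit vectors in $\bbR^n$ such that $\|M\| \le 2\max_{a \in N}|a^TMa|$ for all symmetric $M$ \citep[][Lemmas 5.2 and 5.4]{Vershynin2012}.
\end{itemize}

\begin{lemma} \label{lem:noise}
For all $a,b \in \bbR^n$ and $t > 0$,
\begin{equation} \label{eq:hoeffding}
\Pr\left[\, |a^TEb| > (1+t)\|a\|\|b\| \;\middle|\; X \right] \le 2e^{-t^2}.
\end{equation}
Moreover, with $\gamma = \lambda_{\min}(\Delta)/2$, the event
$\Omega = \{ \|E\| \le 6\sqrt{n},\ \lambda_{\min}(X^TX) \ge \gamma n \}$
has probability at least $1 - Ce^{-n/C}$.
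\end{lemma}

\begin{proof}
Since $|E_{ii}| \le 1$, the diagonal contributes at most $\|a\|\|b\|$ to $|a^TEb|$. The rest is $\sum_{i<j} E_{ij}(a_ib_j + a_jb_i)$. Given $X$, these terms are independent and centered, and the squared lengths of their ranges sum to at most $2\|a\|^2\|b\|^2$. This gives~\eqref{eq:hoeffding}. Taking $t = 2\sqrt{n}$ and $a=b \in N$ shows that $\Pr[\|E\| > 6\sqrt{n}] \le 2 \cdot 9^n e^{-4n} \le 2e^{-n}$. Finally, by Hoeffding's inequality, all entries of $X^TX/n - \Delta$ are at most $\gamma/d$ in absolute value with probability at least $1 - Ce^{-n/C}$, and then $\lambda_{\min}(X^TX/n) \ge \gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Set $Q=I$ outside $\Omega$. On $\Omega$, Weyl's inequality shows that $d$ eigenvalues of $A$ are at least $\gamma n - 6\sqrt{n}$ and that the others lie in $[-6\sqrt{n},6\sqrt{n}]$. Thus $\Shat$ is positive definite and $\|\Shat^{-1}\| \le C/n$. Let
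\begin{equation*}
Z = \Xhat\Shat^{-1}, \qquad B = X^TZ.
\end{equation*}
By~\eqref{eq:ase}, $Z^TZ = \Shat^{-1}$, so $\|Z\| \le C/\sqrt{n}$, $\|B\| \le C$ and $\|EZ\| \le C$. Also by~\eqref{eq:ase}, $AZ = \Xhat$ and $Z^TAZ = I$. Substituting $A = XX^T+E$ gives
\begin{equation} \label{eq:identities}
\Xhat = XB + EZ, \qquad B^TB = I - Z^TEZ.
\end{equation}
Take a singular value decomposition $B = O_1 \Sigma O_2^T$ and put $Q = O_2O_1^T$. Since $|\sigma - 1| \le |\sigma^2-1|$ for $\sigma \ge 0$, we have $\|BQ - I\| \le \|B^TB - I\| = \|Z^TEZ\|$. We may assume that $\|u\|=1$. As $\Xhat Q - X = EZQ + X(BQ-I)$,
\begin{equation} \label{eq:twoterms}
\| u^T(\Xhat Q - X) \| \le \|u^TEZ\| + \sqrt{n}\, \|Z^TEZ\|.
\end{equation}
The first identity in~\eqref{eq:identities} also gives $Z = (XB + EZ)\Shat^{-1}$. Hence every matrix $Y$ with $n$ rows satisfies
\begin{equation} \label{eq:swap}
\|Y^TEZ\| \le \frac{C}{n} \left( \|Y^TEX\| + \sqrt{n}\,\|Y\| \right).
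\end{equation}

So far the argument has been deterministic. Now let $t = \sqrt{3\log n}$. The law of $E$ given $(X,u)$ is its law given $X$, so~\eqref{eq:hoeffding} applies to each of the $d+d^2$ entries of $u^TEX$ and $X^TEX$. With probability at least $1 - Cn^{-3}$, therefore, $\Omega$ holds together with
\begin{equation*}
\|u^TEX\| \le Ct\sqrt{n}, \qquad \|X^TEX\| \le Ctn.
\end{equation*}
Taking $Y = u$, $Y = X$ and $Y=Z$ in~\eqref{eq:swap} gives, in turn,
\begin{equation*}
\|u^TEZ\| \le \frac{Ct}{\sqrt{n}}, \qquad
\|X^TEZ\| \le Ct, \qquad
\|Z^TEZ\| \le \frac{Ct}{n},
\end{equation*}
where the third bound uses the second and the symmetry of $E$. Inserting these in~\eqref{eq:twoterms} proves the lemma.
\end{proof}

\section{Proof of Theorems~\ref{thm:plugin} and~\ref{thm:boot}} \label{apx:ustat}

Let $K_\delta$ be the closed $\delta$-neighborhood of $K$. By compactness we can fix $\delta > 0$ with $K_\delta^m \subseteq \calS$. Then $h$, its gradient and its Hessian are bounded on $K_\delta^m$.

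\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Let $D = \Xhat Q - X$, with $Q$ from Lemma~\ref{lem:direction}. By Assumption~\ref{assum:invariant}, $T_v(\Xhat) = T_v(X+D)$. Let $G \in \bbR^{n \times d}$ be the gradient of $T_v$ at $X$. Writing $\nabla_k$ for the gradient in the $k$-th argument, its rows satisfy
\begin{equation*}
G_i = \sum_{k=1}^m \; \sum_{c :\, c_k = i} v_c \nabla_k h(X_c), \qquad \|G_i\| \le Cw_i.
\end{equation*}
The columns of $G$ thus have norm at most $C\|w\|$. They are functions of $(X,v)$, so they are conditionally independent of $A$ given $X$. Apply Lemma~\ref{lem:direction} to these $d$ columns and to the $n$ coordinate vectors. With probability at least $1 - Cn^{-2}$,
\begin{equation} \label{eq:both}
|\tr G^TD| \le C\|w\|\epsilon_n, \qquad \max_i \|D_i\| \le C\epsilon_n \le \delta.
\end{equation}
Each segment from $X_c$ to $(X+D)_c$ then lies in $K_\delta^m$, and Taylor's theorem gives
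\begin{equation*}
\left| T_v(X+D) - T_v(X) - \tr G^TD \right|
\le C \sum_c |v_c| \sum_{k=1}^m \|D_{c_k}\|^2
= C \sum_{i=1}^n w_i \|D_i\|^2
\le C\sqrt{n}\,\|w\|\epsilon_n^2.
\end{equation*}
Hence $\sqrt{n}\,|T_v(\Xhat) - T_v(X)| \le C\|w\|(\sqrt{\log n} + \log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Take $v_c = 1/\binom{n}{m}$ on $\calC^n_m$ and $v_c=0$ elsewhere. Each index lies in a fraction $m/n$ of the tuples in $\calC^n_m$, so $w_i = m/n$ and $\|w\| = m/\sqrt{n}$. Lemma~\ref{lem:sums} gives the bound, and the Borel--Cantelli lemma gives the almost sure limit.
\end{proof}

Part 1 of Theorem~\ref{thm:boot} also needs the classical bootstrap limit for observed i.i.d.\ data \citep[see][]{BicFre1981}. It does not involve the network, and we recall the usual proof only for completeness.

\begin{lemma} \label{lem:classical}
If $h$ is continuous on $K^m$, then $\sqrt{n}(V^*_n - U_n)$ converges conditionally to $\calN(0,m^2\zeta_1)$.
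\end{lemma}

\begin{proof}
Under $\Prs$, $V^*_n$ is a U-statistic of an i.i.d.\ sample from the empirical distribution $F_n$ of $X_1,\dots,X_n$. The projection bound of \citet{Hoeffding1948} gives
\begin{equation*}
V^*_n - \theta(F_n) = \frac{m}{n}\sum_{i=1}^n g_n(X^*_i) + \rho_n,
\end{equation*}
where $g_n(x) = \int h(x,\cdot)\, dF_n^{m-1} - \theta(F_n)$ and $\rho_n$ has conditional second moment at most $Cn^{-2}\sup_{K^m} h^2$. The $g_n(X^*_i)$ are conditionally i.i.d., centered and uniformly bounded, with variance $\zeta_1(F_n)$. Almost surely $F_n \to F$ weakly, by Hoeffding's inequality and Borel--Cantelli applied to a countable dense set of continuous functions on $K$. Since $\zeta_1(F_n)$ is the integral of a fixed continuous function against the product measure $F_n^{2m}$, it tends to $\zeta_1$. Lindeberg's theorem (or Chebyshev's inequality, if $\zeta_1=0$) gives the limit with center $\theta(F_n)$. Finally, $\theta(F_n) - U_n = O(1/n)$, since only a fraction $O(1/n)$ of the tuples in $[n]^m$ have a repeated index.
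\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
For part 1, let $v_c$ be the fraction of tuples $(j_1,\dots,j_m) \in \calC^n_m$ for which $(\xi_{j_1},\dots,\xi_{j_m}) = c$. Then $w_i = mN_i/n$, where $N_i = \#\{j : \xi_j = i\}$ is binomial with parameters $n$ and $1/n$. Thus $\E\|w\|^2 \le 2m^2/n$. For part 2, let $v_c = \bbW_c/\binom{n}{m}$ on $\calC^n_m$ and $v_c = 0$ elsewhere, so that $\|w\| \le m \max_c|\bbW_c|/\sqrt{n}$. In both cases $\|w\|\log n \inprob 0$.

Let $\calB_n$ be the event that the bound of Lemma~\ref{lem:sums} fails. Since $w$ is independent of $(A,X)$, for every $\eta>0$,
\begin{equation*}
\Prs\left[ \sqrt{n}\,|T_v(\Xhat) - T_v(X)| > \eta \right]
\le \Prs[\calB_n] + \Pr\left[ C\|w\|\log n > \eta \right].
\end{equation*}
The last term tends to zero. So does $\Prs[\calB_n]$, almost surely, because $\E \sum_n \Prs[\calB_n] \le \sum_n Cn^{-2} < \infty$. Therefore $\sqrt{n}(\Vhat^*_n - V^*_n)$ in part 1, and $\sqrt{n}(\Uhat^*_n - U^*_n)$ in part 2, converge conditionally to zero, and hence also in probability. The remaining claims follow from Slutsky's theorem, Theorem~\ref{thm:plugin} and, for part 1, Lemma~\ref{lem:classical}.
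\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem:center}]
By~\eqref{eq:both}, Borel--Cantelli and Assumption~\ref{assum:invariant}, almost surely $\max_{c \in [n]^m}|h(\Xhat_c)| \le C$ for all large $n$. Counting tuples with a repeated index then gives $\theta(\Fhat_n) - \Uhat_n = O(1/n)$. For~\eqref{eq:double}, Theorem~\ref{thm:plugin} gives $\sqrt{n}(\Uhat_n - \theta) \inlaw \calN(0,m^2\zeta_1)$. By part 1 of Theorem~\ref{thm:boot} and bounded convergence, for real $s$,
\begin{equation*}
\E\, e^{\mathrm{i}s\sqrt{n}(\Vhat^*_n - \theta)}
= \E\left[ e^{\mathrm{i}s\sqrt{n}(\Uhat_n - \theta)}\,
\E\left( e^{\mathrm{i}s\sqrt{n}(\Vhat^*_n - \Uhat_n)} \,\middle|\, A,X \right) \right]
\to e^{-s^2m^2\zeta_1}. \qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem~\ref{thm:network}} \label{apx:network}

\begin{proof}
Draw $Y_1,\dots,Y_n$ i.i.d.\ from $F$, independently of $(A,X,\xi)$. We first match these points with $X^*_1,\dots,X^*_n$. Consider the nested dyadic partitions of $[-1,1]^d$, in which level $k$ has $2^{kd}$ cubes of diameter at most $C2^{-k}$. For a cube $J$, let
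\begin{equation*}
b_J = \#\{i : X^*_i \in J\} - \#\{i : Y_i \in J\}.
\end{equation*}
The two counts are independent, with common mean $nF(J)$ and variances at most $2nF(J)$ and $nF(J)$. So $\E b_J^2 \le 3nF(J)$. By the Cauchy--Schwarz inequality, the sum $M_k$ of $|b_J|$ over the cubes of level $k$ satisfies $\E M_k \le (3n2^{kd})^{1/2}$.

Let $L = \lceil d^{-1}\log_2 n \rceil$. For $k = L, L-1,\dots,0$ in turn, within each cube of level $k$, pair as many unmatched $X^*_i$ with unmatched $Y_j$ as possible. Exactly $M_k$ points remain after level $k$, so at most $M_k$ pairs are formed at level $k-1$. Since $M_0=0$, the result is a permutation $\pi$, and
\begin{equation} \label{eq:match}
\E\, \frac{1}{n}\sum_{i=1}^n \|X^*_i - Y_{\pi(i)}\|
\le C2^{-L} + \frac{C}{\sqrt{n}} \sum_{k=1}^L 2^{k(d/2-1)} \le Cr_n.
\end{equation}

Next take i.i.d.\ uniform variables $\omega_{ij}$ on $(0,1)$, $i<j$, independent of everything so far, and set
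\begin{equation*}
\Ahat^*_{ij} = \mathbb{I}\{ \omega_{ij} \le \Xhat_{\xi_i}^T\Xhat_{\xi_j} \}, \qquad
H_{\pi(i)\pi(j)} = \mathbb{I}\{ \omega_{ij} \le Y_{\pi(i)}^TY_{\pi(j)} \},
\end{equation*}
extended by symmetry. Then $\Ahat^*$ has the required law. Given $(A,X,\xi,Y)$, the edges of $H$ are independent with probabilities $Y_i^TY_j$, so $H$ is an independent copy of $A$. Under the same conditioning, the two indicators differ with probability at most
\begin{equation*}
\min\left\{ 1, \max_{k,l} | \Xhat_k^T\Xhat_l - X_k^TX_l | \right\}
+ \|X^*_i - Y_{\pi(i)}\| + \|X^*_j - Y_{\pi(j)}\|.
\end{equation*}
By Lemma~\ref{lem:direction}, applied to the coordinate vectors, the first term has expectation at most $C\epsilon_n + Cn^{-2}$. Averaging over $i<j$ and using~\eqref{eq:match} gives $\E\,\dGM(\Ahat^*,H) \le C(\epsilon_n + r_n)$. The theorem follows because $\dGM \le 1$, so that $\dGM^p \le \dGM$.
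\end{proof}

\end{document}
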